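# How Small Can a Coreset for Dictionaries Be? A Jump at Sparsity Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary of $k$ atoms, used with sparsity $s$, describes $\binom ks$ subspaces by few parameters. Feldman, Feigin and Sochen based their coresets for dictionary learning on this parameter count, with a guarantee that is additive or restricted to certain dictionaries. We determine how much the count saves when relative error is required for every dictionary.

Fix $k$, $s$, the accuracy and a dimension $d>s$, and consider at most $\Delta$ integer signals of norm at most $\Delta$. The optimal coreset size is polylogarithmic in $\Delta$. We prove that the exponent of $\log\Delta$ is $\Theta(k)$ for $s=3$, but $\Theta(k^s)$ for every fixed $s\ge4$. Thus treating the subspaces as unrelated is wasteful at sparsity three, and gives the right order of the exponent from sparsity four on. The lower bounds also hold for the memory of any one-pass algorithm that outputs a $k$-atom dictionary of cost within a constant factor of the optimum.

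**Key words:** Sparsity, dictionary learning, coresets, projective clustering, streaming, lower bounds

## 1 Introduction

Dictionary learning looks for a few vectors, called atoms, whose sparse combinations approximate a large collection of signals. Let the signals be the columns of $Y\in\mathbb R^{d\times n}$, and the atoms the columns of $D\in\mathbb R^{d\times k}$. A *support* is a set $S\subseteq\{1,\dots,k\}$ of size $s$, and $H_S(D)$ is the span of the corresponding atoms. There are $K=\binom ks$ supports. Put

$$\operatorname{dist}(y,D)=\min_S\operatorname{dist}(y,H_S(D)),\qquad \operatorname{err}(y,D)=\operatorname{dist}(y,D)^2,\qquad \operatorname{cost}(Y,D)=\sum_{y\in Y}\operatorname{err}(y,D).$$

A real matrix $C$ is an *$\varepsilon$-coreset* of $Y$ if $|\operatorname{cost}(C,D)-\operatorname{cost}(Y,D)|\le\varepsilon\operatorname{cost}(Y,D)$ for every $D$. Its size is its number of columns. Subsets with non-negative weights are a special case, since a weight $w$ amounts to scaling a column by $\sqrt w$.

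Feldman, Feigin and Sochen [5] proposed sampling signals by their error under an initial dictionary $D_0$. Their stated sample size is proportional to $dk$, the number of entries of a dictionary. Their error is $\varepsilon\operatorname{cost}(Y,D_0)$ for dictionaries that contain $D_0$. This is a relative error only when the query is not much better than $D_0$, so it is weakest for the dictionaries that one hopes to learn.

They also observed that a dictionary is a constrained instance of projective clustering with $K$ subspaces. Dexter, Drineas, Woodruff and Yasuda [3] later obtained relative error for all dictionaries, on inputs of bounded precision, by dropping the constraint. The number $K$ then appears in the exponent of the coreset size.

This leaves a wide gap. The $K$ subspaces of a dictionary share only $dk$ parameters. Which of these two numbers governs the size of a coreset? We show that the answer depends on the sparsity.

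## 2 Our contribution

Call $Y$ *$\Delta$-bounded* if it has at most $\Delta$ columns, each an integer vector of norm at most $\Delta$. Fix $k\ge s$, $d>s$ and $\varepsilon\in(0,1)$. Let $c(\Delta)$ be the least size that suffices for an $\varepsilon$-coreset of every $\Delta$-bounded input, and define the *coreset exponent*

$$\kappa=\limsup_{\Delta\to\infty}\frac{\log c(\Delta)}{\log\log\Delta}.$$

Theorems 1 and 3 give the following bounds, which do not depend on $d$ or $\varepsilon$.

| Range | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
|---|---|---|
| $s\le2$ | $0$ | $2$ |
| $s=3,\ k\ge5$ | $\lfloor (k-3)/2\rfloor$ | $4k+14$ |
| $4\le s\le k/2$ | $\binom ks/2000$ | $s\binom ks+2$ |

The main new bounds are the lower bound in the last row and the upper bound in the middle row. The lower bounds hold for arbitrary real matrices $C$ and any constant approximation factor. The upper bounds are attained by weighted subsets.

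The construction also shows that the dependence on the dictionary size can be doubly exponential. There are $n$ signals with $O(\log^3n)$-bit entries that have no coreset among their proper weighted subsets, although $k$ and $d$ are only $\Theta(\log\log n)$; see Corollary 1.

The obstruction persists if we only want to learn one good dictionary. Theorem 2 gives the same lower bounds on the exponent for the memory of one-pass algorithms that return a constant-factor approximation with $k$ atoms and sparsity $s$.

## 3 Dictionaries and projective clustering

**Upper bounds.** Edwards and Varadarajan [4] constructed polylogarithmic coresets for covering integer points by slabs. Varadarajan and Xiao [16, 17] passed from covering to sums of distances through the sensitivity framework of [6, 11].

For $K$ flats of dimension $j$, Tukan, Wu, Zhou, Braverman and Feldman [14] state the size $(8j^3\log(d\Delta))^{O(jK)}\log n$. This is the result used in [3], and it corresponds to $\kappa=O(sK)$. The size recurrence displayed in the arXiv version of [14] unrolls to a larger exponent. We therefore prove a bound of the stated form directly in Lemma 5, without claiming it as new. For $s=3$ we improve the exponent from $O(k^3)$ to $O(k)$.

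**Lower bounds.** Har-Peled [8] showed that covering unrestricted real points in $\mathbb R^3$ by two slabs admits no small coreset. The exponentially spaced points in a single level of our construction are in the spirit of that example. Varadarajan and Xiao [17] proved an $\Omega(\log n)$ bound on the total sensitivity of line clustering. The streaming lower bounds in [3] concern $k$-means; for returning centers in an insertion stream they give $\tilde\Omega(dk/\varepsilon)$ bits. We know of no earlier lower bound for dictionaries whose exponent grows with $k$.

**Why a new construction is needed.** A hard instance for $K$ unrelated subspaces does not transfer to dictionaries. We cannot position the $K$ subspaces separately, and we cannot discard an unwanted one. Section 5 deals with both difficulties by using nearly degenerate dictionaries. Vainsencher, Mannor and Bruckstein [15] used near-degeneracy for a different purpose, to show that the error is not Lipschitz in the atoms.

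## 4 Notation and tools

Logarithms are binary. From here on, implicit constants may depend on $d,k,s,\varepsilon$ and on an integer approximation factor $\alpha\ge1$, unless stated otherwise. Besides the theorems of Ramsey and Turán, we use four known results.

**Sign patterns** [12, Theorem 6.2.1]. Any $m$ real polynomials of degree at most $t$ in $N\ge2$ variables have at most $(50tm)^N$ sign patterns in $\{-,0,+\}^m$.

To apply this to distances, let $\Gamma$ denote the Gram determinant, with $\Gamma(\emptyset)=1$, and let $D_T$ be the atoms indexed by $T$. Then $\operatorname{dist}(x,H_S(D))\le\tau$ if and only if some $T\subseteq S$ satisfies

$$\Gamma(D_T)>0\quad\text{and}\quad\Gamma(D_T,x)\le\tau^2\,\Gamma(D_T).\tag{1}$$

**Sensitivity sampling** [2, 7]. The sensitivity of $y\in Y$ is $\sup_D\operatorname{err}(y,D)/\operatorname{cost}(Y,D)$, with $0/0=0$. Suppose that the sensitivities sum to at most $T\ge2$. Suppose also that, for all positive weights $w$, the family of sets $\{y:w(y)\operatorname{err}(y,D)\le r\}$ has VC-dimension at most $v$. Then some weighted subset of size $O(vT\log T/\varepsilon^2)$ is an $\varepsilon$-coreset. By (1) and the sign pattern bound, $v=O(1)$ in our setting.

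**Rational points** [1]. Consider a system of strict inequalities in $N$ variables, given by integer polynomials of degree at most $t\ge2$ with $b$-bit coefficients. If it is solvable, it has a rational solution of bit length $b\,t^{O(N)}$.

**Indexing** [10]. Alice holds a subset $Z$ of an $n$-element set, and Bob holds an element $y$. A single message from Alice that lets Bob decide whether $y\in Z$ with probability $2/3$ must have $\Omega(n)$ bits.

We call $(k,s)$ *admissible* if $s=3$ and $k\ge5$, or if $4\le s\le k/2$. In these two cases we put, respectively,

$$L=\lfloor(k-3)/2\rfloor\qquad\text{and}\qquad L=\lceil K/2000\rceil .$$

## 5 A dictionary that isolates a single signal

We want a dictionary that represents one signal much worse than all the others. We design it in dual form, where atoms become hyperplanes and supports become vertices.

A *vertex* of a family of affine hyperplanes in $\mathbb R^s$ is a point that is the unique common point of some $s$ of them. Call a finite set $\mathcal B\subset\mathbb R^2$ *realizable* if the following holds for every $\delta>0$: there are $k$ affine hyperplanes in $\mathbb R^s$ and an affine map $\pi:\mathbb R^s\to\mathbb R^2$ such that each point of $\mathcal B$ is within $\delta$ of the image of a vertex.

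We identify $\mathbb R^s$ with $\mathbb R^s\times\{0\}\subset\mathbb R^{s+1}$.

**Lemma 1.** *Let $\mathcal B$ be realizable, $P\subset\mathbb R^s$ finite, $y\in P$ and $Q>0$. Let $\ell_0,\ell_1,\ell_2$ be linear forms that take the values $1,0,0$ at $y$. Suppose that every other $x\in P$ has some $\beta\in\mathcal B$ with*

$$|\ell_0(x)-\beta_1\ell_1(x)-\beta_2\ell_2(x)|\le 2/Q.\tag{2}$$

*Then there is $D\in\mathbb R^{(s+1)\times k}$, any $s$ of whose atoms are independent, such that*

$$\operatorname{dist}(x,D)<\frac3Q\operatorname{dist}(y,D)\qquad\text{for all }x\in P\setminus\{y\}.\tag{3}$$

*Proof.* Take hyperplanes and a map $\pi$ for a sufficiently small $\delta$. Define an affine map $\Phi:\mathbb R^s\to\mathbb R^s$ by

$$\langle\Phi(v),\cdot\rangle=\ell_0-\pi_1(v)\ell_1-\pi_2(v)\ell_2.$$

Every $x\in P\setminus\{y\}$ has a vertex $v$ with $|\langle\Phi(v),x\rangle|<3/Q$. On the other hand, $\langle\Phi(v),y\rangle=1$ for *all* $v\in\mathbb R^s$.

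Perturb the hyperplanes so that any $s$ of their normals are independent. The old vertices move continuously, and each support $S$ now has a vertex $v_S$. Wherever the new vertices lie,

$$\min_S|\langle\Phi(v_S),x\rangle|<\frac3Q\min_S|\langle\Phi(v_S),y\rangle|\qquad(x\ne y).$$

Keep the vertices fixed and perturb $\Phi$ to an invertible map, preserving these strict inequalities. Write the images of the hyperplanes under $\Phi$ as $\{v:\langle a_i,v\rangle=b_i\}$. Their vertices are $v'_S=\Phi(v_S)$, and any $s$ of the $a_i$ are independent.

Let $D$ have the atoms $(a_i,\eta b_i)$, where $\eta>0$. Then $H_S(D)=\{(x,\eta\langle v'_S,x\rangle):x\in\mathbb R^s\}$. Hence, for $x\in\mathbb R^s$,

$$\operatorname{dist}(x,H_S(D))=\frac{\eta\,|\langle v'_S,x\rangle|}{\sqrt{1+\eta^2\|v'_S\|^2}}.$$

A sufficiently small $\eta$ gives (3). ∎

Unwanted supports are therefore harmless. The next lemma places a constant fraction of the vertices at different scales.

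**Lemma 2.** *Let $4\le s\le k/2$. There are integers $1\le e_1<\dots<e_L\le2^k$ such that, for every $X>1$, the set $\{(X^{e_t},0),(0,X^{2e_t}):1\le t\le L\}$ is realizable.*

*Proof.* Put $m=\lfloor k/s\rfloor\ge2$, $h=k-1-2m$ and $z_i=X^{2^i}$. Identify $\mathbb R^s$ with the pairs $(f,u)$, where $f$ is a polynomial of degree at most $s-2$ and $u\in\mathbb R$. Let $\gamma$ be the coefficient of degree $s-2$ in $f$, and let $(\pi_1,\pi_2)=(u,f(0)-u)$. For $\theta>0$, take the $k$ hyperplanes

$$\begin{aligned}
f(-z_i)&=0 &&(0\le i\le h),\\
\gamma-z_j\pi_2/\theta+z_j^2&=0&&(h\le j<h+m),\\
\gamma-z_j^2\pi_1/\theta+z_j^4&=0&&(h\le j<h+m).
\end{aligned}$$

Choose $T\subseteq\{0,\dots,h-1\}$ of size $s-2$, and indices $h\le j<j'<h+m$. Put $e=\sum_{i\in T\cup\{j,j'\}}2^i$.

The hyperplanes of the first family indexed by $T$ force $f(x)=\gamma\prod_{i\in T}(x+z_i)$. Hyperplanes $j,j'$ of the second family force $\gamma=z_jz_{j'}$ and $\pi_2=\theta(z_j+z_{j'})$. Together they determine a vertex with $f(0)=X^e$, whose image tends to $(X^e,0)$ as $\theta\to0$.

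Now use the indices $\{i+1:i\in T\}$ in the first family and $j,j'$ in the third. Since $z_{i+1}=z_i^2$, we obtain a vertex whose image tends to $(0,X^{2e})$.

There are $\binom h{s-2}\binom m2$ different values of $e$, all below $2^k$. Since $h-s+3\ge(k-s)(1-2/s)>0$,

$$\frac{\binom k{s-2}}{\binom h{s-2}}\le\Big(1+\frac{2m+1}{h-s+3}\Big)^{s-2}\le\exp\Big(\frac{2k+s}{k-s}\Big)\le\exp(5).$$

Also $K\le\frac43(k/s)^2\binom k{s-2}$, and $(k/s)^2\le(m+1)^2\le9\binom m2$. So there are at least $K/(12\exp(5))\ge K/2000$ values. ∎

## 6 Isolating all the signals

We index the signals by words of $L$ digits. In the dictionary for a word $a$, two supports serve position $t$. They cover the words that first differ from $a$ at position $t$, one for a smaller digit and one for a larger digit.

For $s\ge4$ the set $\mathcal B$ is the same for all words. The whole word must therefore be stored in the three forms $\ell_i$. We store it in a product of triangular matrices, in the manner of self-similar sets in nilpotent groups [13].

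**Lemma 3.** *Let $(k,s)$ be admissible, and let $B\ge2$ and $Q\ge4$ be integers. There is a set $P\subset\mathbb Z^s$ of $B^L$ vectors, of norm at most $Q^{88B2^k}$, such that every $y\in P$ has a dictionary $D_y$ satisfying the conclusion of Lemma 1.*

*Proof.* Put $R=Q^{7B}$. We construct a rational vector $y_a$ for each $a\in\{1,\dots,B\}^L$ and verify (2) for $y=y_a$ and $x=y_{a'}$, whenever $a'\ne a$. This also shows that the vectors are distinct. We then scale them to integers, which preserves (3). Let $t$ denote the first position at which $a$ and $a'$ differ.

**The case $s\ge4$.** We work in $\mathbb R^4$ and pad with zeros. For $1\le b\le B$, let

$$g_b=\begin{pmatrix}1&0&0&0\\Q^b&1&0&0\\Q^{-b}&Q^{-b}&1&0\\0&1&Q^b&1\end{pmatrix},\qquad
g_b^{-1}=\begin{pmatrix}1&0&0&0\\-Q^b&1&0&0\\1-Q^{-b}&-Q^{-b}&1&0\\1&0&-Q^b&1\end{pmatrix}.$$

With $o=(1,0,0,0)^\top$ we have

$$g_b^{-1}g_c\,o=\big(1,\ \ Q^c-Q^b,\ \ 1+Q^{-c}-Q^{-b}-Q^{c-b},\ \ 1-Q^{b-c}\big)^\top.\tag{4}$$

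If $c<b$, the third coordinate is within $1/Q$ of $1$. If $c>b$, the fourth coordinate is.

Let $\Lambda=\operatorname{diag}(1,R,R^2,R^4)$, take $e_1,\dots,e_L$ from Lemma 2, and define

$$g(a)=(\Lambda^{-e_1}g_{a_1}\Lambda^{e_1})\cdots(\Lambda^{-e_L}g_{a_L}\Lambda^{e_L}),\qquad y_a=g(a)\,o.$$

We measure matrices by their largest absolute row sum. The matrices $g_b^{\pm1}$ and $g_b^{\pm1}-I$ have norm at most $J=2Q^B$. For $e\ge1$, conjugation shrinks each entry below the diagonal by a factor of at least $R^e$, so

$$\|\Lambda^{-e}g_b^{\pm1}\Lambda^e-I\|\le JR^{-e}.$$

Hence any product $F$ of such conjugates, with distinct positive integers $e$, satisfies

$$\|F-I\|\le\exp(2J/R)-1\le4J/R\le1.\tag{5}$$

Let $\xi=g(a)^{-1}y_{a'}$, and note that $\xi_1=1$. The first $t-1$ factors cancel and $\Lambda o=o$, so

$$\Lambda^{e_t}\xi=F^{-1}g_{a_t}^{-1}g_{a'_t}F'o,\qquad F=\prod_{u>t}\Lambda^{e_t-e_u}g_{a_u}\Lambda^{e_u-e_t},$$

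where $F'$ is defined in the same way from $a'$. Both $F^{-1}$ and $F'$ satisfy (5). Therefore

$$\|\Lambda^{e_t}\xi-g_{a_t}^{-1}g_{a'_t}o\|_\infty\le3\cdot\frac{4J}R\cdot J^2=96\,Q^{-4B}\le\frac1Q.$$

By (4), $|1-R^{2e_t}\xi_3|\le2/Q$ if $a'_t<a_t$, and $|1-R^{4e_t}\xi_4|\le2/Q$ if $a'_t>a_t$.

Let $\ell_0(x),\ell_1(x),\ell_2(x)$ be the first, third and fourth coordinates of $g(a)^{-1}x$. They take the values $1,0,0$ at $y_a$. We have proved (2) for the set of Lemma 2 with $X=R^2$.

Each coordinate of $y_a$ is a sum of products of at most three below-diagonal entries of the factors. Each such entry is zero or $Q^j$ for an integer $j\ge-29B2^k$. Hence $Q^{87B2^k}y_a$ is integral. By (5), $\|y_a\|\le4$, and the norm bound follows.

**The case $s=3$.** Put

$$y_a=\Big(1,\ \sum_{u=1}^LR^{-u}Q^{a_u},\ \sum_{u=1}^LR^{-u}Q^{-a_u}\Big).$$

Let $\ell_0(x)=x_1$, and $\ell_i(x)=(y_a)_{i+1}x_1-x_{i+1}$ for $i=1,2$. Let $\mathcal B$ consist of the points $(R^uQ^{-a_u},0)$ and $(0,R^uQ^{a_u})$ for $1\le u\le L$. This set is realizable with $2L+3\le k$ planes. Indeed, take the three coordinate planes and one plane perpendicular to an axis for each point, and let $\pi$ forget the third coordinate.

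Use the first point of position $t$ if $a'_t<a_t$, and the second point otherwise. The left side of (2) is then at most

$$Q^{-|a_t-a'_t|}+\frac{Q^B}{R-1}\le\frac2Q.$$

Finally, $Q^{7BL+B}y_a$ is integral and $\|y_a\|\le2$. ∎

From now on take $n=B^L$ and $Q=50\alpha^2n$. By (3),

$$\operatorname{cost}(P\setminus\{y\},D_y)<\frac{\operatorname{err}(y,D_y)}{256\,\alpha^4}.\tag{6}$$

Given a large $\Delta$, choose the largest $B$ for which $Q^{88B2^k}\le\Delta$. Then $P$ is $\Delta$-bounded and

$$n=\Omega\big((\log\Delta/\log\log\Delta)^L\big).\tag{7}$$

For $d>s+1$ we pad signals and atoms with zeros. We say that $C$ *$\alpha$-approximates* $Y$ if $\operatorname{cost}(Y,D)/\alpha\le\operatorname{cost}(C,D)\le\alpha\operatorname{cost}(Y,D)$ for every $D$.

**Theorem 1.** *Fix an admissible pair $(k,s)$, a dimension $d>s$ and $\alpha$. For all large $\Delta$ there is a $\Delta$-bounded set $P$ of $n$ signals, with $n$ as in (7), such that:*

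*(i) no proper subset of $P$ with non-negative weights $\alpha$-approximates $P$;*

*(ii) for some $Z\subseteq P$, every real matrix that $\alpha$-approximates $Z$ has at least $n/(3d\log(100nK))$ columns.*

*In particular, $\kappa\ge L$.*

*Proof.* (i) Suppose that the weights $w$ give an $\alpha$-approximation. By (6),

$$w(y)\operatorname{err}(y,D_y)\le\alpha\operatorname{cost}(P,D_y)\le2\alpha\operatorname{err}(y,D_y),$$

so all weights are at most $2\alpha$. If $w(y)=0$, then (6) makes the weighted cost of $D_y$ smaller than $\operatorname{err}(y,D_y)/\alpha$. This is a contradiction.

(ii) Suppose that each $Z\subseteq P$ is $\alpha$-approximated by a matrix $C$ with $c\le n$ columns. By (6), $y\in Z$ if and only if $\operatorname{cost}(C,D_y)\ge\operatorname{err}(y,D_y)/\alpha$. So these $n$ comparisons have $2^n$ possible outcomes as $C$ varies.

The signs of at most $ncK^2$ quadratics in the entries of $C$ determine a nearest subspace of each $D_y$ for each column. Given these signs, the comparisons are the signs of $n$ further quadratics. Hence

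$$2^n\le(100ncK^2)^{dc}(100n)^{dc}\le(100nK)^{3dc}.$$

For the last assertion, take $\alpha=\lceil1/(1-\varepsilon)\rceil$. ∎

**Corollary 1.** *Fix $\alpha$. For infinitely many $n$, there are $n$ integer signals with $O(\log^3n)$-bit entries that no proper subset with non-negative weights $\alpha$-approximates, where $k=2s$, $d=s+1$ and $s=\Theta(\log\log n)$. The implicit constants depend only on $\alpha$.*

*Proof.* Take $B=2$ in Lemma 3, so that $n=2^L$ with $L=\lceil\binom{2s}s/2000\rceil$. Then $2^k=O(L^2)$ and $\log Q=O(L)$. Apply the proof of Theorem 1(i). ∎

## 7 Learning from a stream

The set $P$ lies in an $s$-dimensional subspace, so its optimal cost is zero. However, later signals can force a learner to choose between $D_y$ and one competing dictionary. We force subspaces by a pigeonhole argument, as in uniqueness proofs for sparse coding [9].

**Theorem 2.** *Fix an admissible pair $(k,s)$ and $\alpha$, and let $d=s+1$. Suppose that a randomized algorithm reads the columns of any $\Delta$-bounded input once and, with probability at least $2/3$, returns a $k$-atom dictionary whose cost at sparsity $s$ is at most $\alpha$ times the optimum. Then it uses $\Omega((\log\Delta/\log\log\Delta)^L)$ bits of memory.*

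*Proof.* We solve indexing on $P$ with a $\Delta^{O(1)}$-bounded stream. This suffices by (7), after replacing $\Delta$ by a fixed power of it. Alice holds $Z\subseteq P$ and Bob holds $y\in P$. We use the following consequence of Cramer's rule.

(∗) In a linear combination of independent integer vectors of norm $\Delta^{O(1)}$, every coefficient has absolute value at most $\Delta^{O(1)}$ times the norm of the combination.

**Two dictionaries.** Fix an integer dictionary $D^*$, independent of $\Delta$, whose first $s$ atoms span $\mathbb R^s$ and any $s+1$ of whose atoms are independent. Then $\operatorname{cost}(P,D^*)=0$. Let $v_1,\dots,v_K$ be integer normals of its hyperplanes.

Bob chooses an integer dictionary $D$, with entries of size $\Delta^{O(1)}$, that satisfies (3) and whose hyperplanes have normals $u_1,\dots,u_K$ such that

$$u_i,u_{i'},v_j,v_{j'}\ \text{ are independent whenever } i\ne i'\text{ and } j\ne j'.\tag{8}$$

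To see that this is possible, first perturb $D_y$ so that any $s+1$ atoms are independent. Then apply a generic linear map close to the identity. This preserves (3), and it gives (8) because $s+1\ge4$.

Now express each $u_i$ by the $s\times s$ minors of its atoms, and fix a nearest hyperplane for each $x\ne y$. After squaring and clearing denominators, (3) and (8) follow from a solvable system of strict polynomial inequalities. These have constant degree and $O(\log\Delta)$-bit coefficients. So there is a rational solution of bit length $O(\log\Delta)$, which we scale to integers. Note that (6) holds for $D$, and that $\operatorname{dist}(y,D)\ge\Delta^{-O(1)}$ by integrality.

**The stream.** For a subspace with an integer basis $b_1,\dots,b_r$, its *markers* are the $sK$ points $\sum_lt^{l-1}b_l$ with $1\le t\le sK$. Any $r$ markers form a basis. All the subspaces below have integer bases of norm $\Delta^{O(1)}$, and we use such bases.

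Each hyperplane of $D^*$ contains at most $s-1$ markers of $u_1^\perp$. So some marker $z_0$ lies on none of them. Choose an integer $A=\Delta^{O(1)}$, independent of $y$, so large that

$$\rho:=\operatorname{dist}(Ay,D)\ge8\alpha\|z_0\|.$$

Some integer multiple $z$ of $z_0$, of norm $\Delta^{O(1)}$, then satisfies

$$\operatorname{dist}(z,D)=0,\qquad\frac\rho{8\alpha}\le\operatorname{dist}(z,D^*)\le\frac\rho{4\alpha}.$$

Alice inserts $Ax$ for all $x\in Z$ and sends the memory state. Bob inserts $z$. For each of the $K^2$ *cells* $(i,j)$, he also inserts the markers of $u_i^\perp\cap v_j^\perp$, multiplied by a large integer $W$. These have zero error under both $D$ and $D^*$. The exponents in the estimates below do not depend on $W$, so $W=\Delta^{O(1)}$ will suffice.

**The output is close to one of the two dictionaries.** A successful output $\hat D$ has cost at most $\alpha\operatorname{err}(z,D^*)\le\rho^2$. Extend its subspaces to hyperplanes with unit normals $w_1,\dots,w_K$.

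For each cell $(i,j)$, some $s-1$ of its markers are within $\rho/W$ of a single hyperplane $w_l^\perp$. Assign the cell to such an $l$. By (∗), $w_l$ is within $\Delta^{O(1)}/W$ of $\operatorname{span}(u_i,v_j)$.

Suppose that two cells are assigned to $l$, and subtract the two resulting approximations of $w_l$. If the cells share neither a row nor a column, then (8) and (∗) give $\|w_l\|\le\Delta^{O(1)}/W$, which is impossible. If they share row $i$, the same argument shows that $w_l$ is within $\Delta^{O(1)}/W$ of $\pm u_i/\|u_i\|$. If they share column $j$, it is that close to $\pm v_j/\|v_j\|$.

The cells assigned to $l$ thus lie in one row or in one column. There are $K^2$ cells and $K$ indices, so each index receives a whole row or a whole column. Every row meets every column, so either all indices receive rows or all receive columns. For large $W$,

$$\operatorname{dist}(Ay,\hat D)\ge\frac\rho2\ \text{ in the row case},\qquad\operatorname{dist}(z,\hat D)\ge\frac\rho{16\alpha}\ \text{ in the column case}.$$

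**Decoding.** Bob can find such an assignment from $\hat D$. If $y\in Z$, the row case costs at least $\rho^2/4$, whereas $D^*$ costs at most $\rho^2/(16\alpha^2)$. So the column case occurs.

If $y\notin Z$, the column case costs at least $\rho^2/(256\alpha^2)$, whereas $D$ costs less than $\rho^2/(256\alpha^4)$ by (6). So the row case occurs. Hence Bob learns whether $y\in Z$, and the memory state has $\Omega(n)$ bits. ∎

## 8 Why is sparsity three different?

We now prove the upper bounds. Let $M>1$. Call a finite set $P$ *$M$-isolated* if each $p\in P$ has a dictionary $D_p$ and a radius $r_p>0$ with

$$\operatorname{dist}(p,D_p)\ge Mr_p,\qquad\operatorname{dist}(q,D_p)\le r_p\quad(q\in P\setminus\{p\}).$$

The next lemma is a variant of the passage from covering to sensitivity in [16].

**Lemma 4.** *If every $M$-isolated subset of an $n$-column input has at most $N$ elements, then its total sensitivity is at most $2M^2N(1+\ln n)$.*

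*Proof.* Let $I$ be the set of columns of sensitivity greater than $\sigma>0$. For $y\in I$, choose $D_y$ with $\operatorname{err}(y,D_y)>\sigma\operatorname{cost}(Y,D_y)$, and put $r_y=\operatorname{dist}(y,D_y)/M$. Fewer than $M^2/\sigma$ columns, counting $y$ itself, are farther than $r_y$ from $D_y$. Join $y$ to the other such columns in $I$.

By Turán's theorem, this graph has an independent set of size at least $|I|\sigma/(2M^2)$. That set is $M$-isolated, so $|I|\le2M^2N/\sigma$. Thus the $i$th largest sensitivity is at most $2M^2N/i$. Sum over $i$. ∎

In the next three lemmas, $P\subset\mathbb Z^d$ is an $M$-isolated set of vectors of norm at most $\Delta$. We use the seminorms

$$\nu_{p,S}(x)=\operatorname{dist}(x,H_S(D_p))/r_p\le\|x\|/r_p.$$

We have $\nu_{p,S}(p)\ge M$ for every $S$, while each other $q\in P$ has $\nu_{p,S}(q)\le1$ for some $S$.

### 8.1 General sparsity

This argument ignores the relations between supports. Its partition by distance scales comes from [4, 14].

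**Lemma 5.** *If $M=3^{s+2}$, then $|P|=O((\log\Delta)^{sK+1})$.*

*Proof.* By the Gram determinant formula, the distance from a point of $P$ to the span of at most $s$ points of $P$ is zero or lies in $[\Delta^{-s},\Delta]$. Such distances fall into $O(\log\Delta)$ dyadic classes, with zero as its own class.

We maintain a set of survivors and one list for each support. Initially the lists are empty, and the survivors are the largest class of $P$ by norm. A round has three steps.

1. Remove a survivor $q$. Choose $S$ such that at least a $1/K$ fraction of the remaining survivors $p$ have $\nu_{p,S}(q)\le1$, and keep only those.
2. Append $q$ to list $S$. Stop if that list has $s+1$ entries.
3. Keep the largest class of survivors by distance to the span of list $S$.

There are at most $sK$ rounds before the last one. So if $|P|$ exceeds a large multiple of $(\log\Delta)^{sK+1}$, we stop with a survivor $p$ and a list $q_1,\dots,q_{s+1}$ on which $\nu=\nu_{p,S}$ is at most $1$.

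Let $u_i$ be the component of $q_i$ orthogonal to $q_1,\dots,q_{i-1}$. The point $p$ and all later entries of the list are within $2\|u_i\|$ of $\operatorname{span}(q_1,\dots,q_{i-1})$. Their coefficients along $u_i$ are therefore at most $2$ in absolute value; we take them to be zero if $u_i=0$. By induction,

$$\nu(u_i)\le1+2\sum_{l<i}\nu(u_l)\le3^{i-1}.$$

Expanding $p$ along $u_1,\dots,u_{i-1}$ gives $M\le\nu(p)\le3^{i-1}+2\|u_i\|/r_p$. Hence $\|u_i\|\ge4\cdot3^sr_p$ for every $i\le s+1$.

The $u_i$ thus span a space of dimension $s+1$. Every unit vector in it is within $r_p\sum_i3^{i-1}/\|u_i\|<1$ of $H_S(D_p)$. But some unit vector in it is orthogonal to $H_S(D_p)$, a contradiction. ∎

### 8.2 Sparsity at most three

Let $s\le3$ and $M=10^5K^2$. We will attach one scale to each support of $D_p$, and show that only boundedly many points can agree in all these scales and in the scale of their norm. The small number of parameters then limits the possible combinations of scales.

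Let $p_0\in P$ have the smallest radius, $r_0$. For some subspace $V=H_S(D_{p_0})$, the set $P'$ of points of $P$ within $r_0$ of $V$ has size at least $(|P|-1)/K$. Let $\Pi$ be the orthogonal projection onto $V$, and put $\nu_0(x)=\operatorname{dist}(x,V)/r_0$. Since $r_0$ is smallest,

$$\nu_{p,S}(x-\Pi x)\le\nu_0(x)\qquad\text{for all }p,S,x.\tag{9}$$

For $p\in P'$ define

$$\lambda_{p,S}=\max\{\nu_{p,S}(v):v\in V,\ \|v\|\le1\}.$$

By (9), $\nu_{p,S}(\Pi p)\ge M-1$. Hence $\lambda_{p,S}\ge(M-1)/\Delta$.

A *chain* consists of points $p_1,\dots,p_5\in P'$, with norms within a factor $2$ of one another, and supports $S,S'$ such that

$$\nu_{p_i,S}(p_j)\le1\quad\text{and}\quad\nu_{p_j,S'}(p_i)\le1\qquad\text{for all }i<j.$$

Reversing the points and exchanging the two supports gives another chain.

**Lemma 6.** *If a chain exists, then $\dim V=3$. Moreover, the chain or its reverse satisfies*

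$$\lambda_{p_1,S}\le28\Delta^2\qquad\text{and}\qquad\lambda_{p_2,S}\ge\frac M{56}\,\lambda_{p_1,S}.$$

*Proof.* Write $(x,y,z)=(p_2,p_3,p_4)$. Decompose $x=ay+x'$ and $z=by+z'$ with $x',z'\perp y$, so that $|a|,|b|\le2$. After a reversal if necessary, $\|x'\|\le\|z'\|$. Write $x'=cz'+w$ with $w\perp y,z'$ and $|c|\le1$. Then

$$w=x-(a-cb)y-cz,\qquad\|w\|\le\|z'\|\le2\|y\|.$$

Put $\nu_i=\nu_{p_i,S}$ for $i=1,2$. We have $\nu_2(w)\ge M-5$, so $\|w\|\ge(M-5)r_0\ge14r_0$. Therefore $y,z',w$ are an orthogonal basis of $U=\operatorname{span}(x,y,z)$. The product of their squared norms is the positive integer $\Gamma(x,y,z)$. Hence $\|w\|\ge\Delta^{-2}$.

Both $\nu_0$ and $\nu_1$ are at most $1$ on $x,y,z$. They are thus at most $1,3,6$ on $y,z',w$, respectively. By the Cauchy–Schwarz inequality,

$$\nu_0(u),\ \nu_1(u)\le\frac{\sqrt{4+9+36}}{\|w\|}\,\|u\|=\frac{7\|u\|}{\|w\|}\qquad(u\in U).\tag{10}$$

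In particular, $\operatorname{dist}(u,V)\le\|u\|/2$ on $U$. So $\Pi$ is injective on $U$ and $\dim V=3$. Moreover, each unit vector of $V$ equals $\Pi u$ for some $u\in U$ with $\|u\|\le2$. By (9) and (10),

$$\lambda_{p_1,S}\le28/\|w\|\le28\Delta^2.$$

Finally, (9) gives $\nu_2(\Pi w)\ge M-11\ge M/2$. Thus $\lambda_{p_2,S}\ge M/(2\|w\|)$. ∎

**Lemma 7.** *For $M=10^5K^2$, we have $|P|=O(\log\Delta)$ if $s\le2$, and $|P|=O((\log\Delta)^{4k+13})$ if $s=3$.*

*Proof.* Order $P'$. Color each pair $p<q$ by supports $(S,S')$ for which $\nu_{p,S}(q)\le1$ and $\nu_{q,S'}(p)\le1$. By Ramsey's theorem, a subset of one dyadic norm class that contains no chain has size $O(1)$. If $\dim V\le2$, there are no chains, and so $|P|=O(\log\Delta)$.

Otherwise let $v_1,v_2,v_3$ be an orthonormal basis of $V$. We first remove the dependence on $d$. Let $G$ be a $4\times d$ standard Gaussian matrix. For a vector $v$ and a subspace $H$ of dimension $j\le3$, the distance $\operatorname{dist}(Gv,GH)$ is distributed as $\operatorname{dist}(v,H)\,\chi_{4-j}$. Here $\chi_{4-j}$ is the norm of a standard Gaussian vector in $\mathbb R^{4-j}$.

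We have $\Pr[\chi_{4-j}<t]\le t$ and $\Pr[\chi_{4-j}>1/t]\le2t$. Take $t=1/(10K)$ and a union bound. For each $p$, we obtain a matrix $G_p$ that preserves all $3K$ distances $\operatorname{dist}(v_i,H_S(D_p))$ within a factor $10K$. Consequently,

$$\mu_{p,S}:=\max_i\operatorname{dist}\big(G_pv_i/r_p,\ H_S(G_pD_p)\big)\in\Big[\frac{\lambda_{p,S}}{20K},\ 10K\lambda_{p,S}\Big].$$

The *type* of $p$ records its dyadic norm class and the truth values of $\mu_{p,S}\le\tau$, for all supports $S$ and all powers of two $\tau\in[1/\Delta,560K\Delta^2]$. By (1), these truth values are determined by the signs of $O(\log\Delta)$ fixed polynomials of degree at most $8$. Their variables are the $4k+12$ entries of $G_pD_p$ and of the vectors $G_pv_i/r_p$. Hence there are $O((\log\Delta)^{4k+13})$ types.

For a chain, possibly reversed, Lemma 6 and the lower bound on $\lambda_{p,S}$ give

$$\frac1\Delta\le\mu_{p_1,S}\le280K\Delta^2,\qquad\mu_{p_2,S}\ge\frac{M}{11200K^2}\,\mu_{p_1,S}\ge8\mu_{p_1,S}.$$

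One of the thresholds $\tau$ separates these two values. Thus no type contains a chain, and each type has $O(1)$ points. ∎

**Theorem 3.** *Fix $d$, $k\ge s$ and $\varepsilon\in(0,1)$. Every $\Delta$-bounded input has a weighted subset of size $O((\log\Delta)^a\log\log\Delta)$ that is an $\varepsilon$-coreset, where*

$$a=2\ \text{ for } s\le2,\qquad a=4k+14\ \text{ for } s=3,\qquad a=s\binom ks+2\ \text{ for } s\ge4.$$

*Proof.* By Lemmas 4, 5 and 7 and $n\le\Delta$, the total sensitivity is $O((\log\Delta)^a)$. Apply sensitivity sampling. ∎

## 9 Conclusions

Extending the guarantee of [5] to relative error for all dictionaries has a price that depends sharply on the sparsity. At sparsity three, the coreset exponent is linear in the number of atoms. At each fixed larger sparsity, it has the order of the number of supports. The lower bounds also apply to one-pass learning, and hence to merge-and-reduce with any kind of summary.

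A factor of order $s$ remains between the bounds on the exponent for $4\le s\le k/2$. The upper bounds concern existence, and their constants are large. The lower bounds use nearly degenerate dictionaries, and they make no claim about incoherent dictionaries or about learners that may return extra atoms.
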